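# Tight Generalization Bounds for Subspace Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace meta-learning adapts to a new task by running $T$ gradient steps of size $\alpha$ in each of $K$ learned $m$-dimensional subspaces and keeping the best fit. The generalization bound of Jiang, Kwok and Zhang (2022) for this procedure is linear in $K$ and exponential in $T$. The exponential remains even with the recently established optimal bounds for stable algorithms. In this paper, we determine the correct rate under the same assumptions. With $N$ samples and unit problem constants, the generalization gap is at most of order

$$\sqrt{\frac{\log(2K)+m\min\{1,\ \alpha T/\log^*N\}}{N}},$$

where $\log^*$ is the iterated logarithm. The bound holds with high probability, for nonconvex losses and every step size. Above a logarithmic threshold on the amount of adaptation, we prove a matching lower bound, including the factor $\log^*N$.

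## 1. Introduction

A meta-learner uses earlier tasks to reduce the data needed for a new one. When tasks are diverse, it helps to store several kinds of prior knowledge. MUSML (Jiang et al., 2022) stores $K$ parameter subspaces of dimension $m$. On a new task, it runs gradient descent in every subspace and returns the model with the smallest training loss.

For bounded, Lipschitz and smooth losses with unit constants, the main theorem of Jiang et al. (2022, Theorem 3.3) bounds the generalization gap by $O\big(K\sqrt{(1+m\alpha)^T/N}\big)$. Existing tools improve this in two ways. The optimal stability inequality of Nguyen-Cung & Nguyen (2026) makes the dependence on $K$ logarithmic, but keeps the factor $(1+m\alpha)^T$. Uniform convergence avoids that factor, but pays for all $m$ dimensions. For example, both give trivial bounds when $m=N$, $\alpha=1/m$ and $T=\sqrt N$.

In this paper, we count how many distinguishable models the base learner can output. The logarithm of this number is of order at most $1+m\alpha T/\log^*N$. In the example above, with $K$ fixed, the worst-case gap turns out to have order $N^{-1/4}(\log^*N)^{-1/2}$.

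There are three contributions: (i) We prove a high-probability bound that replaces $K$ by $\sqrt{\log(2K)}$ and $(1+m\alpha)^T$ by $m\alpha T/\log^*N$, with the two effects adding instead of multiplying. (ii) We construct smooth losses on which MUSML attains this rate. (iii) We deduce an excess risk bound relative to the best subspace for each task.

**Notations.** $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_{\rm F}$ is the Frobenius norm, and $[n]=\{1,\dots,n\}$. Logarithms are natural. $\log^*x$ is the least $n\ge1$ such that the $n$-fold logarithm of $x$ is at most 1. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ is equality up to such constants.

## 2. Related Work

**Algorithmic stability.** Jiang et al. (2022) rely on Bousquet & Elisseeff (2002). Sharper inequalities were obtained by Feldman & Vondrák (2019), Bousquet et al. (2020), and Nguyen-Cung & Nguyen (2026). The last is optimal for general stable algorithms (Dewasurendra, 2026). However, stability estimates for nonconvex gradient methods grow exponentially with the number of constant-size steps (Hardt et al., 2016; Nikolakakis et al., 2023).

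**Trajectory-based bounds.** Liu et al. (2022) apply uniform convergence to a region that contains the optimization path. Our bound without the factor $\log^*N$ is an instance of this idea. Tuci et al. (2026) relate generalization to expansion rates on an attractor, at the price of a mutual information term. Our bound has no such term and is tight.

**Techniques.** The upper bound borrows auxiliary Gaussian noise (Neu et al., 2021), coupling by feedback (Hairer, 2002), Maurey's sampling argument (Pisier, 1981), and sample compression (Littlestone & Warmuth, 1986). It is guided by the principle that tracking a system costs the sum of its expansion rates (Tatikonda & Mitter, 2004). The lower bound borrows losses indexed by codewords (Feldman, 2016), storage of the sample in the iterates (Schliserman et al., 2024), the two-sided shift of the horseshoe (Smale, 1967), and interpolation of prescribed trajectories (Taylor et al., 2017). To our knowledge, the multiscale arguments that produce $\log^*N$ in both bounds are new.

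## 3. Methodology

A task $\tau$ is a distribution over samples $z$. Its training set $\mathcal D=(z_1,\dots,z_N)$ is i.i.d. The loss of a model $w\in\mathbb R^d$ is $\ell(w,z)$, and $\mathcal L(\mathcal D;w)=\frac1N\sum_i\ell(w,z_i)$. At meta-testing, the bases $\mathcal S=\{S_1,\dots,S_K\}\subset\mathbb R^{d\times m}$ and the initialization $v^{(0)}$ are fixed. For each $k$, MUSML starts at $v^{(0)}$ and computes

$$v_k^{(t+1)}=v_k^{(t)}-\alpha S_k^\top\nabla\mathcal L(\mathcal D;S_kv_k^{(t)}),\qquad 0\le t<T.$$

Let $\hat w_k=S_kv_k^{(T)}$. The output $\hat w$ is the $\hat w_k$ with the smallest training loss. Define

$$\mathcal R(\mathcal S)=\mathbb E_\tau\mathbb E_{\mathcal D}\mathbb E_{z\sim\tau}\ell(\hat w,z),\qquad \hat{\mathcal R}(\mathcal S)=\mathbb E_\tau\mathbb E_{\mathcal D}\mathcal L(\mathcal D;\hat w),$$

and $\Delta_\ell(w)=\mathbb E_{z\sim\tau}\ell(w,z)-\mathcal L(\mathcal D;w)$. We keep Assumption 3.2 of Jiang et al. (2022).

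**Assumption 3.1.** (i) $\ell(\cdot,z)$ is $\varrho$-Lipschitz and its gradient is $\beta$-Lipschitz. (ii) The columns of each $S_k$ and the outputs $v_k^{(T)}$ have norm at most $\rho$. (iii) $0\le\ell\le\nu$.

### 3.1. Existing Bounds

With $\delta=\beta\rho^2$, the theorem of Jiang et al. (2022) reads

$$\mathcal R(\mathcal S)-\hat{\mathcal R}(\mathcal S)\le K\sqrt{\frac{\nu^2+12(\varrho^2/\beta)\,\nu\,(1+m\alpha\delta)^T}{2N}}.\tag{1}$$

Their statement has $\varrho$ in place of $\varrho^2/\beta$, because their Eq. (14) uses $\beta$ as the Lipschitz constant of the loss. The following Proposition records the stronger baseline that follows from later and independent work.

**Proposition 3.2** (from Nguyen-Cung & Nguyen, 2026; Maurer, 2016). *Let $\gamma=\frac{2\varrho^2}{\beta N}\big((1+m\alpha\delta)^T-1\big)$. Under Assumption 3.1,*

$$\mathcal R(\mathcal S)-\hat{\mathcal R}(\mathcal S)\le C\nu\sqrt{\frac{\log(2K)}N}+C\min\Big\{\gamma\log(2K),\ \varrho\rho^2\sqrt{\frac mN}\Big\}.$$

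### 3.2. Proposed Approach

In model space, the base learner is gradient descent preconditioned by $\alpha S_kS_k^\top$. Call the eigenvalues $\lambda_i$ of $\alpha TS_kS_k^\top$ the *speeds*. With unit constants, they sum to at most $B=m\alpha T$. Every iterate lies in an ellipsoid with semi-axes $\lambda_i$. Uniform convergence over this ellipsoid gives $\sqrt{B/N}$ and cannot give less (Remark A.7).

Smoothness gives a further gain. Directions with speed below $\mu$ amplify errors by at most $e^{O(\mu)}$, so they can be simulated from approximate information about the other directions. Directions that are vastly faster are few, so occasional snapshots of them are cheap. Only the directions in between are expensive, and their cost is their total speed. About $\log^*N$ disjoint choices of this middle range are available, so one of them has total speed $O(B/\log^*N)$.

The lower bound reverses this reasoning. It lifts $D$ bits about the sample from a tiny scale to a constant scale in $O(\log^*N)$ stages, each of total speed $O(D)$.

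### 3.3. Analysis

Define the effective dimension

$$m_{\rm eff}=m\cdot\min\Big\{\frac{\varrho^2\rho^4}{\nu^2},\ \ \frac{\alpha T\rho^2\varrho^2}{\nu},\ \ \frac{\alpha T\rho^2\max\{\beta,\varrho^2/\nu\}}{\log^*N}\Big\}.\tag{2}$$

The following Theorem is the main result. Proofs are deferred to Appendix A.

**Theorem 3.3.** *Let Assumption 3.1 hold. For every $\alpha>0$, $T\ge1$, task $\tau$ and $\eta\in(0,1)$, with probability at least $1-\eta$,*

$$\max_{k\le K}|\Delta_\ell(\hat w_k)|\le C\nu\sqrt{\frac{m_{\rm eff}+\log(2K/\eta)}N}.$$

*Consequently,*

$$\mathcal R(\mathcal S)\le\hat{\mathcal R}(\mathcal S)+C\nu\sqrt{\frac{m_{\rm eff}+\log(2K)}N}.\tag{3}$$

Since $m\alpha\delta T\le(1+m\alpha\delta)^T$, (3) is never worse than (1), up to an absolute constant. The first entry of (2) is the known uniform convergence bound. The other two do not need the norm constraint on $v_k^{(T)}$.

At practical sample sizes, the improvement comes from the second entry. The third identifies the exact order, as the next Theorem shows.

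**Theorem 3.4.** *There are absolute constants $c,C_0>0$ with the following property. Let $\nu=\varrho=\beta=\rho=1$, so that $m_{\rm eff}=m\min\{1,\alpha T/\log^*N\}$. Suppose that $N\ge2$, $T\le e^N$ and*

$$\min\{T,m_{\rm eff}\}\ge C_0\log(NT).\tag{4}$$

*Then for every $K$ there are a dimension $d$, a task, a loss, bases and an initialization satisfying Assumption 3.1 for which*

$$\mathcal R(\mathcal S)-\hat{\mathcal R}(\mathcal S)\ge c\min\Big\{1,\sqrt{\frac{m_{\rm eff}+\log(2K)}N}\Big\}.$$

In this range, the two Theorems determine the worst-case gap up to a constant, jointly in $N,K,m,\alpha$ and $T$. Some condition like (4) is necessary. For $K=1$, the expected gap is at most the stability constant $\gamma$, and $\gamma\le2/\sqrt N$ when $m\alpha T\le\frac12\log N$. Outside (4), Proposition 3.2 can thus be smaller than (3), and we do not claim tightness.

Next, let $w_\tau^\star$ minimize the population loss of $\tau$, and let $\mathcal R^\star=\mathbb E_\tau\mathbb E_{z\sim\tau}\ell(w^\star_\tau,z)$. Let $\mathbb S_k$ be the span of $S_k$, and let ${\rm opt}_{\tau,k}=\mathbb E_{\mathcal D}[\mathcal L(\mathcal D;\hat w_k)-\inf_{w\in\mathbb S_k}\mathcal L(\mathcal D;w)]$.

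**Corollary 3.5.** *Under Assumption 3.1,*

$$\mathcal R(\mathcal S)-\mathcal R^\star\le\mathbb E_\tau\min_k\big\{{\rm opt}_{\tau,k}+\varrho\,{\rm dist}(w_\tau^\star,\mathbb S_k)\big\}+C\nu\sqrt{\frac{m_{\rm eff}+\log(2K)}N}.$$

Compared with Theorem 3.7 of Jiang et al. (2022), the complexity term has smaller order, and the best subspace replaces the selected one.

## 4. Conclusion

In this paper, we determined the worst-case generalization gap of subspace meta-learning above a logarithmic threshold. Selection among subspaces contributes $\log K$ to the complexity, and adaptation contributes $\min\{m,m\alpha T/\log^*N\}$. The upper bound holds for all parameter values, while the exact rate below the threshold is not settled here.

## References

Azagra, D., Le Gruyer, E., and Mudarra, C. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.*, 2018.

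Bousquet, O. and Elisseeff, A. Stability and generalization. *JMLR*, 2002.

Bousquet, O., Klochkov, Y., and Zhivotovskiy, N. Sharper bounds for uniformly stable algorithms. In *COLT*, 2020.

Dewasurendra, P. The sharp tail of uniform stability. arXiv:2608.24098, 2026.

Feldman, V. Generalization of ERM in stochastic convex optimization: The dimension strikes back. In *NeurIPS*, 2016.

Feldman, V. and Vondrák, J. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. In *COLT*, 2019.

Hairer, M. Exponential mixing properties of stochastic PDEs through asymptotic coupling. *Probab. Theory Relat. Fields*, 2002.

Hardt, M., Recht, B., and Singer, Y. Train faster, generalize better. In *ICML*, 2016.

Jiang, W., Kwok, J. T., and Zhang, Y. Subspace learning for effective meta-learning. In *ICML*, 2022.

Littlestone, N. and Warmuth, M. Relating data compression and learnability. Technical report, 1986.

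Liu, F., Yang, H., Hayou, S., and Li, Q. From optimization dynamics to generalization bounds via Łojasiewicz gradient inequality. arXiv:2202.10670, 2022.

Maurer, A. A vector-contraction inequality for Rademacher complexities. In *ALT*, 2016.

Neu, G., Dziugaite, G. K., Haghifam, M., and Roy, D. M. Information-theoretic generalization bounds for stochastic gradient descent. In *COLT*, 2021.

Nguyen-Cung, T. and Nguyen, B. T. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.

Nikolakakis, K., Haddadpour, F., Karbasi, A., and Kalogerias, D. Beyond Lipschitz: Sharp generalization and excess risk bounds for full-batch GD. In *ICLR*, 2023.

Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

Schliserman, M., Sherman, U., and Koren, T. The dimension strikes back with gradients. arXiv:2401.12058, 2024.

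Smale, S. Differentiable dynamical systems. *Bull. Amer. Math. Soc.*, 1967.

Tatikonda, S. and Mitter, S. Control under communication constraints. *IEEE Trans. Autom. Control*, 2004.

Taylor, A., Hendrickx, J., and Glineur, F. Exact worst-case performance of first-order methods for composite convex optimization. *SIAM J. Optim.*, 2017.

Tuci, M., Korkmaz, C., Şimşekli, U., and Birdal, T. Generalization at the edge of stability. arXiv:2604.19740, 2026.

van der Vaart, A. and Wellner, J. *Weak Convergence and Empirical Processes*. Springer, 1996.

Wells, J. C. Differentiable functions on Banach spaces with Lipschitz derivatives. *J. Differential Geom.*, 1973.

## A. Proofs

In Lemmas A.1–A.4, the $\lambda_i$ are finitely many positive numbers with $\sum_i\lambda_i\le B$. We write

$$E=\Big\{x:\sum_ix_i^2/\lambda_i^2\le1\Big\},\qquad h_i=\lambda_i/T,\qquad H={\rm diag}(h_i).$$

**Lemma A.1.** *$E$ can be covered by at most $\exp\big(\sum_{\lambda_i>\epsilon/2}\log(6\lambda_i/\epsilon)\big)\le e^{6B/\epsilon}$ balls of radius $\epsilon$.*

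*Proof.* Zeroing the coordinates with $\lambda_i\le\epsilon/2$ moves a point of $E$ by at most $\epsilon/2$. The remaining ellipsoid $E'$ contains the ball of radius $\epsilon/2$. Balls of radius $\epsilon/4$ around a maximal $\epsilon/2$-separated subset of $E'$ are therefore disjoint and contained in $\frac32E'$. Compare volumes. □

**Lemma A.2.** *Let $f(\cdot,z)$ be 1-Lipschitz with values in $[0,1]$. Define $\Omega(\epsilon)=\sup\{|\Delta_f(x)-\Delta_f(x')|:x,x'\in E,\ \|x-x'\|\le\epsilon\}$. With probability at least $1-e^{-u}$, $\Omega(\epsilon)\le C\sqrt{(\epsilon B+u)/N}$.*

*Proof.* After symmetrization, the process is sub-Gaussian for the metric $\|x-x'\|/\sqrt N$. Dudley's bound on the modulus of continuity (van der Vaart & Wellner, 1996, Corollary 2.2.8) and Lemma A.1 give

$$\mathbb E\,\Omega(\epsilon)\le CN^{-1/2}\int_0^\epsilon\sqrt{B/s}\,ds\le C\sqrt{\epsilon B/N}.$$

Replacing one sample changes $\Omega(\epsilon)$ by at most $2/N$. Apply McDiarmid's inequality. □

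Let $J_0$ be a sufficiently large absolute constant. For an integer $J\ge J_0$, set $\mu_0=J^2$ and $\mu_{k+1}=\exp\exp\exp(8\mu_k)$.

**Lemma A.3.** *There are $\mu\in\{\mu_0,\dots,\mu_{J-1}\}$ and $\Lambda\ge e^{4\mu}$ such that*

$$\sum_{\mu<\lambda_i\le\Lambda}\lambda_i\le B/J,\qquad \Lambda\sum_{\lambda_i>\Lambda}\log\lambda_i\le e^{-7\mu}B.$$

*Proof.* For some $k<J$, the speeds in $(\mu_k,\mu_{k+1}]$ sum to at most $B/J$. Take $\mu=\mu_k$, and let $j$ range over the integers in $[4\mu,\exp(e^{8\mu})]$. Every choice $\Lambda=e^j$ satisfies the first inequality.

In this range, $e^j/j$ at least doubles with each increment of $j$. Hence

$$\sum_j\frac1j\Big(e^j\sum_{\lambda_i>e^j}\log\lambda_i\Big)=\sum_i\log\lambda_i\sum_{j<\log\lambda_i}\frac{e^j}j\le2B.$$

Since $\sum_j1/j\ge e^{8\mu}-\log(4\mu+1)\ge2e^{7\mu}$, some $j$ satisfies the second inequality. □

The next Lemma is the core of the upper bound.

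**Lemma A.4.** *Let $F$ be a 1-Lipschitz vector field with $\|F\|\le1$. Let $X(F)\subset E$ be the set of endpoints $x_T$ of all sequences with*

$$x_0=0,\qquad x_{t+1}=x_t-Hg_t,\qquad\|g_t\|\le1,\qquad\frac1T\sum_{t<T}\|g_t-F(x_t)\|^2\le\frac1{\mu_J}.$$

*Then $X(F)$ can be covered by at most $\exp(1+100B/J)$ sets of diameter at most $3/J$.*

*Proof.* Take $\mu,\Lambda$ from Lemma A.3. Call coordinate $i$ *slow* if $\lambda_i\le\mu$, *middle* if $\mu<\lambda_i\le\Lambda$, and *fast* otherwise. Superscripts s and m denote slow and middle parts, and $\Pi$ deletes the fast part. Set

$$\zeta=e^{-3\mu},\qquad p=\min\Big\{1,\frac{\Lambda}{T\zeta^2}\Big\},\qquad\omega_t=e^{-4\mu t/T},\qquad\sigma_t^2=\frac{\zeta^2TJ}{B\omega_t},\qquad\kappa_i=\frac1{1+h_i}.$$

Note that $1/\mu_J\le\zeta^2$ and $6/\zeta\le\Lambda$. By Lemma A.1, the fast part of $E$ has a $\zeta$-net $\mathcal C$ with $\log|\mathcal C|\le2\sum_{\lambda_i>\Lambda}\log\lambda_i$. Lemma A.3 then gives

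$$pT\log|\mathcal C|\le2e^{-\mu}B\le B/J.\tag{5}$$

A *message* at time $t$ consists of a vector $u_t$ supported on the middle coordinates, a bit $\iota_t$, and, only if $\iota_t=1$, a point $\tilde x_t\in\mathcal C$. The messages drive a tracker on the slow and middle coordinates:

$$y_0=0,\qquad y_{t+1}=y_t-H\big(p^{-1}\iota_t\,\Pi F(y_t,\tilde x_t)+u_t\big).$$

We compare two laws on messages.

- Under $P$, all components are independent, $\iota_t$ is Bernoulli$(p)$, $\tilde x_t$ is uniform, and $u_{t,i}\sim\mathcal N(0,\sigma_t^2)$.
- The law $Q$ depends on a fixed admissible sequence $(x_t,g_t)$. Let $\tilde x_t$ be a point of $\mathcal C$ nearest to the fast part of $x_t$, and define
$$\varepsilon_t=\Pi x_t-y_t,\qquad e_t=\Pi\big(g_t-F(y_t,\tilde x_t)\big),\qquad a_{t,i}=e_{t,i}-\kappa_i\varepsilon_{t,i}\ \ (i\text{ middle}),$$
with $a_{t,i}=0$ for slow $i$. Given the past, draw $\iota_t\sim{\rm Bernoulli}(p)$ and $u_{t,i}\sim\mathcal N(a_{t,i},\kappa_i\sigma_t^2)$ independently.

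For a random sequence $b$, write $[b]^2=\frac1T\sum_{t<T}\omega_t\mathbb E_Q\|b_t\|^2$.

**Claim 1:** $[\varepsilon^{\rm m}]\le2\zeta$, $[e]\le10\zeta$, and $Q\big(\|\varepsilon_T^{\rm s}\|\le1/(2J)\big)\ge3/4$.

The vectors $\xi_t=(\iota_t/p-1)\Pi F(y_t,\tilde x_t)+u_t-a_t$ are martingale differences under $Q$, and

$$\varepsilon_{t+1}=\varepsilon_t-H(e_t-a_t)+H\xi_t.$$

For middle $i$, this reads $\varepsilon_{t+1,i}=\kappa_i\varepsilon_{t,i}+h_i\xi_{t,i}$. Using orthogonality of martingale differences, monotonicity of $\omega_t$, and $h_i^2/(1-\kappa_i^2)\le h_i(1+h_i)$, we obtain

$$[\varepsilon^{\rm m}]^2\le\frac1T\sum_{t<T}\omega_t\sum_{i\text{ middle}}h_i(1+h_i)\Big((p^{-1}-1)\mathbb E_QF_i(y_t,\tilde x_t)^2+\kappa_i\sigma_t^2\Big)\le2\zeta^2+\zeta^2.$$

The first term vanishes if $p=1$, and otherwise is bounded using $h_i\le\Lambda/T=p\zeta^2\le1$. The second term uses $\sum_{i\text{ middle}}h_i\le B/(JT)$.

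For the slow part, $\varepsilon_t^{\rm s}=-\sum_{s<t}He_s^{\rm s}+\sum_{s<t}H\xi_s^{\rm s}$. The last sum has second moment at most

$$T(\mu/T)^2(p^{-1}-1)\le\mu^2\zeta^2/\Lambda\le\zeta^2.$$

Young's convolution inequality then gives

$$[\varepsilon^{\rm s}]\le\frac\mu T\sum_{k\ge1}e^{-2\mu k/T}\,[e]+\zeta\le\tfrac12[e]+\zeta.$$

As $F$ is 1-Lipschitz, $\|e_t\|\le\|g_t-F(x_t)\|+\zeta+\|\varepsilon_t^{\rm s}\|+\|\varepsilon_t^{\rm m}\|$. Hence $[e]\le\frac12[e]+5\zeta$. Since $[e]$ is finite, $[e]\le10\zeta$. Finally,

$$\big(\mathbb E_Q\|\varepsilon_T^{\rm s}\|^2\big)^{1/2}\le\mu e^{2\mu}[e]+\zeta\le11\mu e^{-\mu}\le\frac1{4J},$$

and Markov's inequality completes Claim 1.

**Claim 2:** ${\rm KL}(Q\|P)\le74B/J$.

By the chain rule for relative entropy,

$${\rm KL}(Q\|P)=pT\log|\mathcal C|+\frac T2\sum_{i\text{ middle}}(\kappa_i-1-\log\kappa_i)+\frac{B}{2J\zeta^2}[a]^2.$$

The first term is at most $B/J$ by (5). The second is at most $B/(2J)$, since $\kappa_i-1-\log\kappa_i\le h_i$. The third is at most $72B/J$, since $[a]\le[e]+[\varepsilon^{\rm m}]\le12\zeta$. This proves Claim 2.

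For any event $G$, data processing gives $Q(G)\log(1/P(G))\le{\rm KL}(Q\|P)+\log2$. The two Claims therefore imply that, for every $x\in X(F)$,

$$P\big(\|y_T^{\rm s}-x^{\rm s}\|\le1/(2J)\big)\ge\exp(-1-99B/J).$$

The law $P$ does not depend on $x$, and slow parts more than $1/J$ apart give disjoint events. Thus the slow parts of $X(F)$ are covered by at most $\exp(1+99B/J)$ balls of radius $1/J$.

By Lemma A.1, the other coordinates have a $1/J$-net of log-cardinality at most

$$\sum_{\lambda_i>\mu}\log(6J\lambda_i)\le B\log(6J^3)/J^2\le B/J.$$

The product of the two covers proves the Lemma. □

The lower bound uses two standard facts.

**Lemma A.5** (Wells, 1973; Azagra et al., 2018, Theorem 3.4). *Suppose that values $U(w)$ and vectors $g(w)$, given on a subset of a Euclidean space, satisfy*

$$\|g(w)-g(w')\|\le M\|w-w'\|,\qquad|U(w)-U(w')-\langle g(w'),w-w'\rangle|\le M\|w-w'\|^2.$$

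*Then $U$ extends to the whole space with $\nabla U=g$ on the subset and with $\nabla U$ being $7M$-Lipschitz.*

The cited theorem gives an $M'$-Lipschitz gradient whenever

$$U(w)-U(w')-\tfrac12\langle g(w)+g(w'),w-w'\rangle\le\tfrac{M'}4\|w-w'\|^2-\tfrac1{4M'}\|g(w)-g(w')\|^2.$$

This holds with $M'=7M$ because $\frac32\le\frac74-\frac1{28}$.

**Lemma A.6.** *Let $2\le q\le N$, and let $\hat p$ be the histogram of $N$ uniform samples from $[q]$. Then ${\rm TV}:=\max_{A\subset[q]}(\hat p(A)-|A|/q)$ satisfies $\mathbb E\,{\rm TV}\ge c\sqrt{q/N}$.*

*Proof.* The variable $Y=N\hat p_1-N/q$ has variance $\sigma^2\ge N/(2q)\ge1/2$, and $\mathbb EY^4\le3\sigma^4+\sigma^2\le5\sigma^4$. Hölder's inequality gives $\mathbb E|Y|\ge\sigma/\sqrt5$. Finally, $\mathbb E\,{\rm TV}=q\,\mathbb E|Y|/(2N)$. □

### A.1. Proof of Theorem 3.3

*Proof.* Fix a task, an index $k$, and $u\ge1$. Write $S=S_k$, so that $\|S\|_{\rm F}^2\le m\rho^2$. For each of the three entries $\Gamma$ of the minimum in (2), we show that

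$$\mathbb P\Big(|\Delta_\ell(\hat w_k)|>C\nu\sqrt{(m\Gamma+u)/N}\Big)\le5e^{-u}.\tag{6}$$

Taking the smallest entry and a union bound over $k$ proves the first assertion. Integrating the tail and averaging over tasks proves (3).

**First entry.** Let $\epsilon_i$ be independent signs and $\boldsymbol\epsilon_i$ independent sign vectors. The vector contraction inequality (Maurer, 2016) gives

$$\mathbb E\sup_{\|v\|\le\rho}\sum_i\epsilon_i\ell(Sv,z_i)\le\sqrt2\varrho\,\mathbb E\sup_{\|v\|\le\rho}\sum_i\langle\boldsymbol\epsilon_i,Sv\rangle\le\varrho\rho^2\sqrt{2mN}.$$

Symmetrization and McDiarmid's inequality give (6).

**Normalization.** Let $O$ contain the left singular vectors of $S$ with nonzero singular values $s_i$. For $b\ge\varrho^2/\nu$, put

$$w=Sv^{(0)}+\sqrt{\nu/b}\,Ox,\qquad f(x,z)=\ell(w,z)/\nu,\qquad\lambda_i=\alpha Tbs_i^2,\qquad B=m\alpha T\rho^2b.$$

Then $f$ takes values in $[0,1]$ and is 1-Lipschitz. If also $b\ge\beta$, its gradient is 1-Lipschitz. The base learner becomes

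$$x_0=0,\qquad x_{t+1}=x_t-Hg_t,\qquad g_t=\frac1N\sum_i\nabla f(x_t,z_i).$$

In particular, $x_T\in E$ and $\Delta_\ell(\hat w_k)=\nu\Delta_f(x_T)$.

**Second entry.** Take $b=\varrho^2/\nu$. By Lemma A.1, $E$ has a 2-net in $E$ with at most $e^{6B}$ points. Hoeffding's inequality on this net and Lemma A.2 with $\epsilon=2$ give (6).

**Third entry.** Take $b=\max\{\beta,\varrho^2/\nu\}$ and $J=\lfloor(\log^*N)/6\rfloor$. If $J<J_0$, the claim follows from the second entry. Otherwise,

$$\log^*(4\mu_J^2)\le1+4J+\log^*(J^2)<6J\le\log^*N,$$

so $n=\lceil\sqrt N\rceil\ge2\mu_J$.

Draw a uniform $n$-subset $I\subset[N]$ independently of $\mathcal D$, and let $F_I=\frac1n\sum_{i\in I}\nabla f(\cdot,z_i)$. For fixed $\mathcal D$, we have $\mathbb E_I\|g_t-F_I(x_t)\|^2\le1/n$ for all $t$. By Markov's inequality,

$$\mathbb P_I\big(x_T\in X(F_I)\big)\ge1/2\quad\text{for every }\mathcal D.\tag{7}$$

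Consider the following event, which depends only on $\mathcal D$:

$$G=\Big\{|\Delta_f(x_T)|>\Omega(3/J)+\frac nN+\sqrt{\frac{1+100B/J+u}{2N}}\Big\}.$$

Condition on $I$ and $(z_i)_{i\in I}$. Then $X(F_I)$ is fixed, and by Lemma A.4 it contains a $3/J$-net with at most $\exp(1+100B/J)$ points. At each net point, the samples in $I$ contribute at most $n/N$ to $|\Delta_f|$, and the other samples remain i.i.d. Hoeffding's inequality and a union bound give

$$\mathbb P\big(G\cap\{x_T\in X(F_I)\}\big)\le2e^{-u}.$$

By (7), $\mathbb P(G)\le4e^{-u}$. Lemma A.2 with $\epsilon=3/J$, together with $n/N\le2/\sqrt N$, now gives (6). □

### A.2. Proof of Theorem 3.4

*Proof.* It suffices to give one instance for the term $m_{\rm eff}$ and one for the term $\log K$. Let $\phi(u)=\cos^2(\pi u/2)$ for $|u|\le1$ and $\phi(u)=0$ otherwise. Let $\Phi(u)=\int_{-\infty}^u\phi$, which rises from 0 to 1 on $[-1,1]$. Let $\psi(y)=\phi(\|y\|^2)$.

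For the first instance, we prescribe a trajectory for every training set and then find a single loss that generates all of them.

**Scales.** Let $L_0=NT$ and $n_j=\lceil\log_2L_{j-1}\rceil$. Let $L_1$ be the least power of two that is at least $8n_1$. For $j\ge2$, let $L_j$ be the least power of two that is at least $n_j^2$. Stop at the first $J\ge1$ with $L_J\le L_*$, where $L_*$ is a large absolute constant.

For $2\le j\le J$, we have $(\log_2L_*)^2\le L_j\le L_{j-1}/2$. Two consecutive steps of this kind reduce $L$ to at most $\log L$. Since $T\le e^N$, for large $L_*$ we obtain

$$J\le C\log^*N,\qquad\sum_{j=1}^JL_j^{-1/2}\le C,\qquad s_j:=\sum_{i=1}^j\frac{n_i+3}{L_i}\le1.$$

Let $D$ be the largest multiple of $L_1$ not exceeding $c_1m_{\rm eff}$, where the small absolute constant $c_1$ is fixed below. Since $L_1\le C\log(NT)$, choosing $C_0$ large in terms of $c_1$ ensures that

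$$T\ge6L_1,\qquad D\ge c_1m_{\rm eff}/2,\qquad D\ge40\log(N+1).$$

**Data and code.** The task is uniform on $[q]$, where $q=\min\{N,\lfloor D/20\rfloor\}\ge2$. Give each histogram $\hat p$ the *label* $(A,\hat p(A))$, where $A=\{z:\hat p_z>1/q\}$. There are at most $2^q(N+1)\le e^{D/8}$ labels.

By Hoeffding's inequality, a Hamming ball of radius $D/4$ occupies at most a fraction $e^{-D/8}$ of $\{\pm1\}^D$. A greedy choice therefore assigns to the labels codewords $\theta\in\{\pm1\}^D$ at pairwise Hamming distance at least $D/4$.

At level $j$, split $\theta$ into consecutive rows $\theta^{j,1},\dots,\theta^{j,L_j}$ of length $R_j=D/L_j$. Rows with other indices are zero. Define, coordinatewise,

$$\chi^{j,r}=\exp\Big(\mathrm i\sum_{|k|\le n_j}a_k\theta^{j,r+k}\Big)\in\mathbb C^{R_j},\qquad(a_0,a_{-1},a_1,a_{-2},\dots)=\big(\tfrac12,\tfrac16,\tfrac1{18},\tfrac1{54},\dots\big).$$

We identify $\mathbb C$ with $\mathbb R^2$. Primes will refer to a second histogram. Let $d_j(r)$ count the disagreements of $\theta$ and $\theta'$ in row $r$ of level $j$.

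In each coordinate, the two angles differ by between $a_k$ and $3a_k\le3/2$, where $a_k$ is the largest weight of a disagreeing digit. Since $a_k\asymp9^{-|k|}$,

$$\|\chi^{j,r}-\chi'^{j,r}\|^2\asymp\sum_{|k|\le n_j}81^{-|k|}d_j(r+k).\tag{8}$$

**Trajectories.** For $s\in[0,3]$, put $u_j=L_j(s-s_j)$. The path $w(s)$ has four kinds of blocks:

- a *clock*, equal to $s$;
- a *record*, equal to $T^{-3}\min\{1,Ts/3\}\,\hat p\in\mathbb R^q$;
- a *memory* $y\in\mathbb R^D$, with $y_i=\theta_iD^{-1/2}\sum_{j=1}^JL_j^{-3}\,\Phi(u_j-\lceil i/R_j\rceil)$;
- for each $j\in[J]$ and $l\in\{0,1,2\}$, an *amplifier*
$$\frac1{L_j\sqrt D}\sum_{\substack{1-n_j\le r\le L_j+n_j\\ r\equiv l\ ({\rm mod}\ 3)}}\phi(u_j-r)\,\chi^{j,r}.$$

For the omitted indices $r$, both sides of (8) vanish. Thus the omission does not affect differences between two paths.

The memory and the amplifiers vanish for $s\le3/T$. At $s=3$, the amplifiers vanish and $y=\bar a\theta/\sqrt D$, where $\bar a=\sum_jL_j^{-3}\in[L_*^{-3},1]$.

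Assign speed $\lambda_i=L_j$ to the coordinates of level-$j$ amplifiers, and speed $J$ to all other coordinates. There are at most $4D$ real coordinates, and

$$\sum_i\lambda_i=6JD+J(1+q+D)\le8JD.$$

Let $H={\rm diag}(\lambda_i)/T$ and $w_t=w(3t/T)$. For $t<T$, let $g_t$ be $-H^{-1}(w_{t+1}-w_t)$ with its record block replaced by zero. One step advances each $u_j$ by at most $1/2$.

**Claim 1:** $\|w_t\|,\|g_t\|\le C$, and both sequences are $(C/T)$-Lipschitz in $t$.

At any time, at most two terms or rows of level $j$ are moving, each with $D/L_j$ coordinates. Hence level $j$ contributes at most $CL_j^{-1/2}$ to the norms of $\dot w$ and ${\rm diag}(\lambda_i)^{-1}\ddot w$. These contributions are summable. The clock is linear, and the record is 1-Lipschitz. Outside the record, $g_t$ is the average of $-3\,{\rm diag}(\lambda_i)^{-1}\dot w$ over one step. Claim 1 follows.

**Claim 2:** $\|g_t-g_t'\|\le C\|w_t-w_t'\|$.

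The left side vanishes if $t=0$ or $\hat p=\hat p'$, so assume otherwise. Put $s=3t/T$. At level $j$, let $r$ be an integer nearest to $u_j$, and define

$$Q_j=\frac1{L_j^2D}\sum_{|k|\le n_j}81^{-|k|}d_j(r+k),\qquad Z_j=\frac{d_j(r-n_j-1)+d_j(r+n_j+1)}{81^{n_j}D}.$$

Since $\phi(u_j-r)\ge1/2$, (8) gives $\sum_jQ_j\le C\|w_t-w_t'\|^2$.

During this step, only the indices $r-1,r,r+1$ move. Level $j$ therefore contributes at most $CL_j^{-1}\sqrt{Q_j}$ to the norm of the memory block of $g_t-g_t'$. By (8), its amplifiers contribute at most $C(Q_j+L_j^{-2}Z_j)$ to $\|g_t-g_t'\|^2$. As $\sum_jL_j^{-2}\le1$, the Cauchy–Schwarz inequality reduces Claim 2 to showing $Z_j\le\|w_t-w_t'\|^2$ for all $j$.

Note that $81^{-n_j}\le L_{j-1}^{-6}$. For $j=1$, this gives $Z_1\le(NT)^{-6}$, while distinct records are at distance at least $1/(NT^3)$.

For $j\ge2$, let coordinate $i$ belong to a level-$j$ row of index at most $r+n_j+1$. The rows of level $j-1$ refine those of level $j$, so

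$$\frac{\lceil i/R_{j-1}\rceil}{L_{j-1}}\le\frac{r+n_j+1}{L_j}\le s-s_j+\frac{n_j+3/2}{L_j}\le s-s_{j-1}-\frac1{L_{j-1}}.$$

Thus $\Phi(u_{j-1}-\lceil i/R_{j-1}\rceil)=1$. If $\theta_i\ne\theta_i'$, then $|y_i-y_i'|\ge2L_{j-1}^{-3}D^{-1/2}$. Summing over these coordinates gives $Z_j\le\|y-y'\|^2$, which proves Claim 2.

**Claim 3:** There is a function $U$ with $\nabla U(w_t)=g_t$ for every histogram and every $t<T$, such that $|U|$, $\|\nabla U\|$ and the Lipschitz constant of $\nabla U$ are at most $C$.

Within one amplifier, the supports of the terms $\phi(\cdot-r)$ are at distance at least 1. One step therefore involves at most one of them. Consequently, in every real or complex coordinate outside the record, $w_t$ and $w_{t+1}$ are real multiples of one number of modulus 1, with coefficients independent of the histogram. It follows that

$$U_t:=\sum_{k<t}\langle g_k,w_{k+1}-w_k\rangle$$

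is independent of the histogram, and that $\langle g_t+g_t',w_t-w_t'\rangle=0$. By Claim 2,

$$|\langle g_t',w_t-w_t'\rangle|=\tfrac12|\langle g_t-g_t',w_t-w_t'\rangle|\le C\|w_t-w_t'\|^2.\tag{9}$$

Now compare $w_t$ with $w_k'$, and let $\epsilon=\|w_t-w_k'\|$. The clock gives $|t-k|/T\le\epsilon$. By Claim 1, $\|w_t-w_k\|\le C\epsilon$, and so $\|w_k-w_k'\|\le C\epsilon$. Claims 1 and 2 then give $\|g_t-g_k'\|\le C\epsilon$. Moreover,

$$U_t-U_k-\langle g_k',w_t-w_k'\rangle=\big[U_t-U_k-\langle g_k,w_t-w_k\rangle\big]+\langle g_k-g_k',w_t-w_k\rangle-\langle g_k',w_k-w_k'\rangle.$$

The three terms have absolute value at most $C\epsilon^2$, by Claim 1, Claim 2 and (9), respectively. Lemma A.5 therefore applies to the triples $(w_t,U_t,g_t)$. All the points lie in a ball of radius $C$, so multiplying the extension by a fixed radial cutoff proves Claim 3.

**The loss.** Let $w_{{\rm rec},z}$ be coordinate $z$ of the record, and let $y$ be the memory block of $w$. Define

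$$V(w,z)=U(w)-\frac{\phi(Tw_{\rm clock})\sin w_{{\rm rec},z}}{JT^2},$$

$$W(w,z)=\sum_{\text{labels }(A,\omega)}\psi\Big(\frac{4y}{\bar a}-\frac{4\theta(A,\omega)}{\sqrt D}\Big)\big(\omega-\mathbb 1[z\in A]\big).$$

The bumps in $W$ have radius $\bar a/4$, and their centers are at least $\bar a$ apart. Hence an absolute constant $M$, independent of $c_1$, bounds the values, gradient norms and gradient Lipschitz constants of $V$ and $W$.

Let $\hat V$ and $\hat W$ be the averages over the training set. The second term of $\hat V$ writes $T^{-3}\hat p$ into the record at $t=0$, and it vanishes near all later iterates. By Claim 3, $w_{t+1}=w_t-H\nabla\hat V(w_t)$ for all $t<T$.

Along the trajectory, $\theta_iy_i\ge0$ for all $i$. The memory thus stays at distance at least $\bar a/2$ from the center of every other label. For its own label, the empirical coefficient is $\omega-\hat p(A)=0$. Hence $\hat W$ vanishes in a neighborhood of the trajectory. In contrast,

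$$\mathbb E_zW(w_T,z)=\hat p(A)-|A|/q={\rm TV}.$$

Put $\kappa=m\alpha T/(16JD)$. Since $J\le C\log^*N$, we can fix $c_1$ so small that $\kappa\ge4M$ and $D\le m/176$. Then

$$\ell=\tfrac12+V/\kappa+W/(4M)$$

satisfies Assumption 3.1(i) and (iii).

**The bases.** Add unused coordinates to reach $d=m$. Let $\Sigma$ be diagonal, with $\Sigma_{ii}^2=m\lambda_i/(16JD)$ on the used coordinates and $\Sigma_{ii}^2=1/2$ on the others. Then ${\rm tr}\,\Sigma^2\le m$. By the Schur–Horn theorem, $O^\top\Sigma^2O$ has constant diagonal for some orthogonal $O$. Thus the columns of $S=\Sigma O$ have norm at most 1.

Take $S_k=S$ for all $k$, and $v^{(0)}=0$. On the used coordinates, $\alpha SS^\top=\kappa H$, so the base learner follows $w_t$ exactly. The point $w_T$ is supported on coordinates of speed $J$, and $\|w_T\|^2\le11$. Hence $\|v^{(T)}\|^2\le176D/m\le1$, and Assumption 3.1(ii) holds.

Since $V(w_T,z)$ does not depend on $z$, Lemma A.6 gives

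$$\mathcal R(\mathcal S)-\hat{\mathcal R}(\mathcal S)=\frac{\mathbb E\,{\rm TV}}{4M}\ge c\min\big\{1,\sqrt{m_{\rm eff}/N}\big\}.$$

**The term $\log K$.** If $K\le3$, the first instance suffices. Otherwise, let the task be uniform on $[q]$ with $q=\min\{N,\lfloor\log_2K\rfloor\}$. Let $A_1,\dots,A_K$ list all subsets of $[q]$, with repetitions if needed. Take $d=Km$, let $S_k$ be the $k$th block of coordinate vectors, and let $v^{(0)}$ be a unit vector. For a small absolute constant $c$, the loss

$$\ell(w,z)=\tfrac12+c\sum_k\psi\big(2(w-S_kv^{(0)})\big)\big(|A_k|/q-\mathbb 1[z\in A_k]\big)$$

satisfies Assumption 3.1, since the bumps are disjoint and every $S_kv^{(0)}$ is stationary. Each candidate has population loss $1/2$, and the selected one has training loss $1/2-c\,{\rm TV}$. Lemma A.6 completes the proof. □

**Remark A.7.** The function $W$ also shows the limit of uniform convergence. Take $B=D\ge40\log(N+1)$ coordinates of speed 1, so that $E$ is the unit ball. Let $f=\frac12+cW$ with $\bar a=1$. All the centers lie in $E$, so $\mathbb E\sup_E\Delta_f\ge c\min\{1,\sqrt{B/N}\}$, although $f$ is smooth.

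### A.3. Proof of Corollary 3.5

*Proof.* Let $\bar w_k$ be the projection of $w_\tau^\star$ onto $\mathbb S_k$. It does not depend on $\mathcal D$. By the selection rule, for every $k$,

$$\mathbb E_{\mathcal D}\mathcal L(\mathcal D;\hat w)\le{\rm opt}_{\tau,k}+\mathbb E_z\ell(\bar w_k,z)\le{\rm opt}_{\tau,k}+\varrho\,{\rm dist}(w_\tau^\star,\mathbb S_k)+\mathbb E_z\ell(w_\tau^\star,z).$$

Minimize over $k$, average over $\tau$, and apply (3). □

### A.4. Proof of Proposition 3.2

*Proof.* Run the base learner in one subspace on two training sets that differ in one sample. The distance $\epsilon_t$ between the two models satisfies $\epsilon_0=0$ and

$$\epsilon_{t+1}\le(1+m\alpha\delta)\epsilon_t+2m\alpha\rho^2\varrho/N.$$

Hence $\varrho\epsilon_T\le\gamma$, so the base learner is $\gamma$-uniformly stable. For such algorithms, Nguyen-Cung & Nguyen (2026, Corollary 1) prove that $\|\Delta_\ell(\hat w_k)\|_{L_p}\le33p\gamma+\nu\sqrt{2p/N}$ for all $p\ge2$.

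Take $p=2+\log K$ and use $\mathbb E\max_k|Y_k|\le K^{1/p}\max_k\|Y_k\|_{L_p}$. This gives the first term of the minimum. The second is the first entry treated in Appendix A.1. □
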